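# Sharp limits on acceleration by safeguarded inertia in a forward-backward algorithm for convex bilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inertial algorithms for convex bilevel optimization often cap the length of the $k$th inertial step by a safeguard $\xi_k$. We determine how much acceleration of the inner objective such a cap permits. We study the minimum-norm version of an algorithm of Hanjing, Thongpaen and Suantai, started at the origin, on problems with a solution of norm at most $R$. The gradient is assumed Lipschitz, and the first linesearch trial is small enough to be accepted. The step sizes of one iteration sum to $\tau$, and the inertial and viscosity parameters may depend on the horizon $N$. If $\sum_k\xi_k\le bR$, the best worst-case inner error is $(\Psi(b)+o(1))R^2/(4\tau N)$, where $\Psi$ is explicit and $\Psi(b)\sim\exp(-2b^2)/(4b^2)$ for large $b$. Under a cap $\alpha/(k\sqrt{\ln k})$, a transition occurs at $\alpha=R/2$. Below it, the best error is $(R^2-4\alpha^2+o(1))/(4\tau N)$. Above it, the best convergence exponent is $8\alpha^2/(R^2+4\alpha^2)$. In high dimension, the lower bounds hold for all randomized methods built from gradient steps, averaging and arbitrary corrections under the same budgets.

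**Keywords:** convex bilevel optimization; inertial step; safeguard; lower complexity bound; gradient flow; path length

**Mathematics Subject Classification:** 65K05, 90C25, 90C60

## 1. Introduction

A convex bilevel problem selects one solution of a convex minimization problem. Given a strongly convex function $h$ on a real Hilbert space $H$, it reads

$$\min_{z\in S^\star}h(z),\qquad S^\star=\operatorname*{argmin}_{z\in H}\{F(z):=\phi(z)+\psi(z)\},\tag{1.1}$$

where $\phi$ is convex and differentiable and $\psi$ is proper, convex and lower semicontinuous.

Sabach and Shtern [2] solved (1.1) by combining forward-backward and viscosity steps. Shehu et al. [3] added inertia. More recently, Hanjing, Thongpaen and Suantai [1] incorporated a linesearch originating in [4, 5] and proved strong convergence of the resulting algorithm. Following the idea of controlling inertia on-line [6], both [3] and [1] impose a safeguard of the form

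$$\eta_k\|y_k-y_{k-1}\|\le\xi_k\tag{1.2}$$

on the inertial weight $\eta_k$. The acceleration in [1] is supported by experiments with $\xi_k=10^{50}/k^2$, but no rate is proved. We ask how much acceleration is compatible with (1.2).

Two extreme cases are understood when $\nabla\phi$ is Lipschitz and a solution lies within distance $R$. Without inertia, short constant steps of total size $T$ have worst-case error asymptotic to $R^2/(4T)$ [7, 8]. With unrestricted inertia, the optimal order is $N^{-2}$, and the exact constants are known [9–11]. Between these cases, Luner and Grimmer [12] obtained a lower-order gain from one final extrapolation. Recent lower bounds concern step-size schedules [13] and the heavy-ball method [14]. These results do not optimize under a constraint on the lengths of the inertial steps.

The closest work on lengths is by Gupta et al. [15]. They showed that gradient descent and gradient flow have worst-case path length of order $R\sqrt{\log\kappa}$ on high-dimensional quadratics of condition number $\kappa$. Siegel and Wojtowytsch [16] studied the possible decay curves of convex gradient flows. Forcing movement through orthogonal directions is also familiar from convex body chasing [17].

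We prove two pairs of matching bounds for the inner error. Theorem 6 treats a total budget for the safeguards, and Theorem 7 treats a prescribed safeguard sequence. The lower bounds allow corrections in arbitrary directions and hold in sufficiently high dimension. They are attained asymptotically by the algorithm of [1] with $h=\frac12\|\cdot\|^2$, horizon-dependent parameters, and a first trial step small enough to be accepted. The main tool, Lemma 4, turns a decreasing speed profile into a smooth function on which no method advances faster, per unit of distance, than a gradient flow with that profile.

Several techniques are borrowed. These are maxima of affine functions [18], their smoothing [19], random rotations [20], backward-defined inertial weights [21], and the comparison of discrete schemes with gradient flows [22].

## 2. Notation and auxiliary results

Let $\mathcal P(L,R)$ be the class of pairs $(\phi,\psi)$, on arbitrary real Hilbert spaces, such that:

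1) $\phi$ is convex and $\nabla\phi$ is $L$-Lipschitz;
2) $\psi$ is proper, convex and lower semicontinuous, and its domain is closed and contains $0$;
3) $F=\phi+\psi$ has a minimizer $x^\star$ with $\|x^\star\|\le R$.

The *error* at $x$ is $F(x)-\min F$. We write $G_\mu=\operatorname{prox}_{\mu\psi}(I-\mu\nabla\phi)$.

**Lemma 1** ([9, Lemma 2.3]). *If $0<\mu\le1/L$, then for $x\in H$ and $q\in\operatorname{dom}\psi$,*

$$\|G_\mu x-q\|^2+2\mu\big(F(G_\mu x)-F(q)\big)\le\|x-q\|^2.$$

A *profile* is a nonincreasing function $v:(0,\infty)\to[0,\infty)$. With it we associate

$$E(t)=\int_t^\infty v(s)^2\,ds.$$

**Lemma 2** ([23, Chapter III]). *Let $F$ be proper, convex and lower semicontinuous, with a minimizer $x^\star$. From every $x(0)\in\operatorname{dom}F$ there starts a locally absolutely continuous curve with $-\dot x\in\partial F(x)$ almost everywhere. The function $v(t)=\operatorname{dist}(0,\partial F(x(t)))$ is a profile, $v=\|\dot x\|$ almost everywhere, and $F(x(t))-\min F=E(t)$.*

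Since $\frac{d}{dt}\|x-x^\star\|^2\le-2E$, this profile satisfies

$$\int_0^\infty2tv^2\,dt=\int_0^\infty2E\,dt\le\|x(0)-x^\star\|^2.\tag{2.1}$$

Define

$$\Psi(b)=\begin{cases}(1-b)^2,&0\le b\le\frac12,\\[2pt] c^2\exp(1-b/c),&b\ge\frac12,\end{cases}\qquad c=\frac{\sqrt{b^2+2}-b}{2}.\tag{2.2}$$

Here $2c^2+2bc=1$. For $b\ge\frac12$ we have $(\ln\Psi)'=-2/c$ and $c\ge1-b$. Thus $\Psi$ is continuous and decreasing, and $\Psi(b)\ge(1-b)^2$ on $[0,1]$. Also, $\Psi(b)\sim\exp(-2b^2)/(4b^2)$ as $b\to\infty$.

**Proposition 3.** *Let $v$ be a profile with $\int_0^\infty2tv^2\le R^2$. If $0<T\le t_1$ and $\int_T^{t_1}v=bR$, then*

$$E(t_1)\le\frac{R^2}{4T}\Psi(b).$$

*For each $b\ge0$, equality is attained by a profile that is positive and uniformly continuous on some $[0,t_2)$ with $t_2>t_1$, and zero afterwards.*

Proof: By scaling, let $R=T=1$. We may assume $e_*:=E(t_1)>0$.

For nonincreasing $g\ge0$, $a>0$ and $\nu\in[1,2]$, we have

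$$\int_a^{\nu a}g\le\Big(1-\frac1\nu\Big)\Big(\int_0^{\nu a}2s\,g(s)^2ds\Big)^{1/2}.\tag{2.3}$$

To see this, take $a=1$. The inequality $\int_1^\nu g\le\frac{\nu-1}{\nu^2}\int_0^\nu2sg$ holds for indicators of intervals $(0,u)$, because $(u-1)/u^2$ increases on $[1,2]$. It extends to $g$ by superposition, and Cauchy–Schwarz gives (2.3).

If $E(2)\ge2e_*$, put $\nu=2$. Otherwise choose $\nu\in[1,2)$ with $E(\nu)=\nu e_*$. Let $u\in[\nu,t_1]$ satisfy $E(u)=\nu e_*$, and set

$$X^2=\int_0^\nu2tv^2,\qquad Y^2=\int_u^\infty2E.$$

Apply (2.3) to $v$ with $a=1$, and to $g(s)=1/v(E^{-1}(s))$ with $a=e_*$. This gives

$$\int_1^\nu v\le(1-1/\nu)X,\qquad\int_u^{t_1}v\le(1-1/\nu)Y.\tag{2.4}$$

Monotonicity gives $X\ge\nu v(u)$ and $Y\ge\nu e_*/v(u)$, so $XY\ge\nu^2e_*$. Integration by parts gives

$$X^2+\int_\nu^u2tv^2+2uE(u)+Y^2\le1.\tag{2.5}$$

*Case 1: $\nu<2$.* Here $u=\nu$. Put $r=\nu\sqrt{e_*}$, so that $X+Y\ge2r$. Then

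$$b+2\sqrt{e_*}\le\Big(1-\frac1\nu\Big)(X+Y)+\frac{2r}\nu\le\frac{X+Y+2r}2\le\sqrt{X^2+Y^2+2r^2}\le1.$$

Hence $b<1$ and $4e_*\le(1-b)^2\le\Psi(b)$.

*Case 2: $\nu=2$.* From (2.5), $16e_*\le1$, which settles $b\le\frac12$. For $b>\frac12$, take $c$ from (2.2) and put $r_1=2E(2)$ and $r_2=uE(u)$. The arithmetic-geometric mean inequality yields

$$4cv\le(E+tv^2)\Big(1+\frac{c^2}{tE}\Big)=E+tv^2+c^2\Big(\frac1t+\frac{v^2}E\Big).$$

Moreover,

$$\int_2^u(E+tv^2)=r_2-r_1+\int_2^u2tv^2,\qquad\int_2^u\Big(\frac1t+\frac{v^2}E\Big)=\ln\frac{r_1r_2}{16e_*^2}.$$

By (2.4), the intervals $[1,2]$ and $[u,t_1]$ contribute at most $2c(X+Y)\le X^2+Y^2+2c^2$ to $4cb$. Using (2.5), and then $c^2\ln(r_i/c^2)\le r_i-c^2$, we obtain

$$4cb\le1+2c^2-r_1-r_2+c^2\ln\frac{r_1r_2}{16e_*^2}\le1+2c^2\ln\frac{c^2}{4e_*}.$$

Since $1=2c^2+2bc$, this is $4e_*\le\Psi(b)$.

For equality when $b\le\frac12$, take $t_2=2/(1-b)$, $t_1=t_2-1$ and $v=1/t_2$ on $[0,t_2)$. When $b\ge\frac12$, put $u=2\exp(b/c-1)$, $t_1=3u/2$ and $t_2=2u$, and take

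$$v=c/2\ \text{ on }[0,2],\qquad v=c/t\ \text{ on }[2,u],\qquad v=c/u\ \text{ on }[u,2u).$$

In both cases, $\int2tv^2=1$, $\int_1^{t_1}v=b$ and $E(t_1)=\Psi(b)/4$. ∎

## 3. Main theorems

We first recall the algorithm of [1] for $h=\frac12\|\cdot\|^2$, the outer function used in its experiments. The outer step size is absorbed into $\lambda_k$.

**Algorithm 1** ([1]). Set $x_1=y_0=0$, and choose $\lambda_k\in[0,1)$ and $\gamma_k,\xi_k\ge0$. For $k\ge1$, compute

$$u_k=(1-\lambda_k)x_k,\qquad y_k=G_{\mu_k}G_{\mu_k}u_k,\qquad x_{k+1}=P_{\operatorname{dom}\psi}\big(y_k+\eta_k(y_k-y_{k-1})\big).$$

Here $\mu_k$ comes from the linesearch in Appendix A, and $\eta_k=\min\{\gamma_k,\xi_k/\|y_k-y_{k-1}\|\}$, with $\eta_k=\gamma_k$ if $y_k=y_{k-1}$.

Throughout, the first trial $\sigma$ and the tolerance $\delta$ of the linesearch satisfy $\sigma L\le\delta$. Then $\mu_k=\sigma$ on $\mathcal P(L,R)$, and we put $\tau=2\sigma$.

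**Remark 1.** The parameters in [1] are strictly positive. Allowing zeros does not change the best worst-case error at a fixed horizon $N$. Indeed, $G_\sigma$ is nonexpansive, and the inertial step is the projection of $\gamma_k(y_k-y_{k-1})$ onto the ball of radius $\xi_k$. Also, $\partial F(G_\sigma x)$ contains a vector of norm at most $4\|x-x^\star\|/\sigma$. Hence the error at $y_N$ is continuous in the parameters, uniformly on $\mathcal P(L,R)$.

Our lower bounds concern a larger class. A *corrected gradient method* on $\mathbb R^d$ starts at $z_0=0$ and makes a fixed finite number of moves. After receiving $\phi(z_n)$ and $\nabla\phi(z_n)$, it chooses

$$z_{n+1}=p_n-\mu_nq_n+e_n,\qquad p_n\in\operatorname{conv}\{z_i:i\le n\},\quad q_n\in\operatorname{conv}\{\nabla\phi(z_i):i\le n\},$$

with $\mu_n\ge0$ and $e_n\in\mathbb R^d$. All choices are measurable functions of the answers received and of a random seed. The output is one of the points $z_n$. Budgets on $\mu_n$ and $\|e_n\|$ must hold for every sequence of answers, which can be arranged by stopping before a violation.

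Fix an integer $Q$. The method *obeys the safeguard* $\{\xi_k\}$ *for $N$ iterations* if its moves form $N$ consecutive groups of $Q$, with $\sum\mu_n\le\tau$ and $\sum\|e_n\|\le\xi_k$ in the $k$th group. For $\psi=0$, Algorithm 1 is of this type with $Q=3$ and the points $u_k,G_\sigma u_k,y_k$. The same holds for the smaller weights $\eta_k$ that [1] permits.

We need one lemma for the lower bounds and one for the upper bounds.

**Lemma 4.** *Let $v$ take the values $v_1>\dots>v_J>0$ on the intervals $[s_{j-1},s_j)$, where $0=s_0<\dots<s_J$, and vanish afterwards. Let $m\ge0$ be an integer, let $\kappa>0$ and $\varepsilon\in(0,1)$, and suppose*

$$\int_0^\infty\Big(2t+\frac{8m^2}L\Big)v(t)^2dt\le R^2.\tag{3.1}$$

*For a corrected gradient method with $\sum\|e_n\|\le B$, define the clock*

$$c_n=\frac1L+\kappa\quad(n\le m),\qquad c_{n+1}=c_n+\mu_n+\frac{\|e_n\|}{v(c_n)}\quad(n\ge m),$$

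*where the recursion gives $\infty$ if $c_n\ge s_J$. If $d$ is large enough, there is $(\phi,0)\in\mathcal P(L,R)$ on $\mathbb R^d$ such that, with probability at least $1-\varepsilon$,*

$$\phi(z_n)-\min\phi\ge E(c_n)\quad\text{for all }n.$$

*The required dimension depends only on $v,\kappa,B,\varepsilon,m,L$, and it is independent of $L$ when $m=0$.*

Proof: *The function.* Put $M=m+J$, and let $w_1,\dots,w_M$ be a uniformly random orthonormal system. With $v_0^{-2}=0$, set

$$a_j=\sum_{i\le j}(v_i^{-2}-v_{i-1}^{-2})^{1/2}w_{m+i},\qquad\text{so that}\qquad\langle a_i,a_j\rangle=v_{\min\{i,j\}}^{-2}.$$

All coefficients in this sum are at most $C:=1/v_J$. Let $\ell_j$ be the affine function that agrees with $E$ on $[s_{j-1},s_j]$. Put $\ell_{J+1}=0$, $v_{J+1}=0$ and $a_{J+1}=a_J$. Define

$$P_{m+j}(x)=\ell_j(\langle a_j,x\rangle)\qquad(1\le j\le J+1).$$

If $m\ge1$, put $g^2=LE(0)/(2m)$ and also define

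$$P_i(x)=E(0)+\frac{2g^2}{L}(m+1-i)-g\langle w_i,x\rangle\qquad(1\le i\le m).$$

Let

$$\phi_r(x)=\min_y\Big\{\max_{i\le r}P_i(y)+\frac L2\|x-y\|^2\Big\},\qquad\phi=\phi_{M+1}.$$

Each $\phi_r$ is convex. Its gradient is $L$-Lipschitz and lies in $\operatorname{conv}\{\nabla P_i:i\le r\}$. Consider

$$x^\star=\sum_{i\le m}\frac{P_i(0)}gw_i+\sum_{j\le J}(s_j-s_{j-1})v_j^2a_j.$$

For $j\le J$ we have $\langle a_j,x^\star\rangle=s_j+E(s_j)/v_j^2$, so all pieces vanish at $x^\star$. Since $P_{M+1}=0$, it follows that $\phi(x^\star)=\min\phi=0$.

The two sums defining $x^\star$ are orthogonal. The first has squared norm at most $8m^2E(0)/L$. The second has squared norm $\iint v(\max\{s,t\})^2ds\,dt=\int2tv^2$. Thus $\|x^\star\|\le R$ by (3.1).

*An auxiliary run.* Answer the query $z_n$ using $\phi_{r_n}$, where $r_n=n+1$ for $n<m$. For $n\ge m$, take $r_n=m+j$ if $c_n\in[s_{j-1},s_j)$, and $r_n=M+1$ if $c_n\ge s_J$. The indices $r_n$ are nondecreasing, and each is determined before $z_n$ is answered. Put

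$$X_n=\sum_{r_n<l\le M}|\langle w_l,e_n\rangle|,\qquad X=\sum_nX_n.$$

The vector $e_n1_{\{r_n<l\}}$ depends only on the seed and on $w_1,\dots,w_{l-1}$. Given these, $w_l$ is uniform on the unit sphere of a subspace of dimension $d-l+1$. Therefore

$$\mathbb EX\le MB/\sqrt{d-M}.\tag{3.2}$$

All gradients received before $z_n$ lie in the span of the $w_l$ with $l\le r_{n-1}$, where $r_{-1}=0$. Induction over the moves gives

$$\sum_{r_{n-1}<l\le M}|\langle w_l,z_n\rangle|\le X.\tag{3.3}$$

Let $\hat z=z_n-\nabla\phi_{r_n}(z_n)/L$, the minimizer in the definition of $\phi_{r_n}(z_n)$. We claim that, when $X$ is below a fixed positive threshold,

$$P_{r_n}(\hat z)\ge E(c_n)\qquad\text{and}\qquad P_{r_n}(\hat z)\ge P_i(\hat z)\quad(i>r_n).\tag{3.4}$$

This is trivial if $r_n=M+1$. Two cases remain.

*Case 1: $n<m$.* By (3.3),

$$P_{n+1}(\hat z)\ge P_{n+1}(0)-g^2/L-gX.$$

Every later piece satisfies $P_i(\hat z)\le P_i(0)+O(X)$. Both $P_i(0)$ and $E(c_n)$ are at most $P_{n+1}(0)-2g^2/L$. This proves (3.4) for small $X$.

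*Case 2: $n\ge m$ and $r_n=m+j\le M$.* For $i<m$, we have $\langle a_j,q_i\rangle=0$ and $\langle a_j,e_i\rangle\le CX_i$. For $m\le i<n$,

$$\langle a_j,-q_i\rangle\le1,\qquad\langle a_j,e_i\rangle\le\|e_i\|/v(c_i)+CX_i.$$

The first inequality uses $\langle a_j,v_l^2a_l\rangle=1$ for $l\le j$. The second holds because the component of $a_j$ in the span of $w_1,\dots,w_{r_i}$ has norm $1/v(c_i)$.

Convex combinations cannot increase the largest value of $\langle a_j,\cdot\rangle$ reached so far. Hence $\langle a_j,z_n\rangle\le c_n-1/L-\kappa+CX$. If $CX\le\kappa/2$, then

$$s:=\langle a_j,\hat z\rangle\le c_n-\kappa/2<s_j-\kappa/2,$$

and so $P_{r_n}(\hat z)=\ell_j(s)\ge E(c_n)$. For $j'>j$, (3.3) gives $|\langle a_{j'},\hat z\rangle-s|\le CX$, while

$$\ell_j(s)-\ell_{j'}(s)=\sum_{i=j}^{j'-1}(v_i^2-v_{i+1}^2)(s_i-s)\ge(v_j^2-v_{j+1}^2)\kappa/2.$$

This proves (3.4), with a threshold depending only on $v$ and $\kappa$.

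By (3.4), adding the omitted pieces does not change the maximum at $\hat z$. Hence $\hat z$ also attains the minimum defining $\phi(z_n)$, and $\phi$ and $\phi_{r_n}$ have the same value and gradient at $z_n$. The auxiliary run is therefore the actual run on $\phi$, and $\phi(z_n)\ge E(c_n)$.

By (3.2) and Markov's inequality, this happens with probability at least $1-\varepsilon$ for large $d$. Fubini's theorem provides a fixed orthonormal system with the same property. ∎

For the upper bounds, normalize $\min F=0$ and fix $1\le n_0<n$. Take $\lambda_k=0$ and $\gamma_k\in[0,1)$, with $\gamma_k=0$ unless $n_0<k<n$. Set $d_k=y_k-y_{k-1}$ for $k>n_0$, and $d_k=0$ otherwise.

Apply Lemma 1 twice, and use $F(y_{k+1})\le F(G_\sigma u_{k+1})$ and the nonexpansiveness of the projection. For $q\in\operatorname{dom}\psi$, this gives

$$\|y_{k+1}-q\|^2+2\tau\big(F(y_{k+1})-F(q)\big)\le\|y_k+\eta_kd_k-q\|^2,\tag{3.5}$$

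where $\eta_0=0$. The choices $q=y_k$ and $q=x^\star$ for $k<n_0$ show that

$$\|y_{n_0}-x^\star\|\le R,\qquad F(y_{n_0})\le R^2/(2\tau n_0).\tag{3.6}$$

Define $\omega_n=1$ and $\omega_k=1+\eta_k\omega_{k+1}$ for $n_0\le k<n$, so that $\omega_{n_0}=1$. Put

$$W_k=\sum_{i=n_0+1}^k\omega_i,\qquad\mathcal E_k=F(y_k)+\frac{\|d_k\|^2}{2\tau},\qquad\tilde y_k=y_k+(\omega_k-1)d_k,$$

$$V_k(q)=\omega_k\|y_k-q\|^2-(\omega_k-1)\|y_{k-1}-q\|^2=\|\tilde y_k-q\|^2-\omega_k(\omega_k-1)\|d_k\|^2.$$

**Lemma 5.** *For $k\ge n_0$,*

$$(1-\eta_k^2)\|d_k\|^2\le2\tau(\mathcal E_k-\mathcal E_{k+1}).\tag{3.7}$$

*For $n_0\le k<n$ and $q\in\operatorname{dom}\psi$,*

$$V_{k+1}(q)+2\tau\omega_{k+1}\big(\mathcal E_{k+1}-F(q)\big)\le V_k(q)+2\omega_k\|d_k\|^2+\omega_{k+1}\|d_{k+1}\|^2.\tag{3.8}$$

*If also $\gamma_k,\xi_k>0$, then*

$$\xi_k^2\Big(\frac1{\omega_k}+\ln\frac{\omega_{k+1}}{\omega_k}+\ln\gamma_k\Big)\le\tau(\mathcal E_k-\mathcal E_{k+1}).\tag{3.9}$$

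Proof: Taking $q=y_k$ in (3.5) gives (3.7). The right side of (3.5) equals

$$(1+\eta_k)\|y_k-q\|^2-\eta_k\|y_{k-1}-q\|^2+\eta_k(1+\eta_k)\|d_k\|^2.$$

Multiplying (3.5) by $\omega_{k+1}$ and using $\eta_k\omega_{k+1}=\omega_k-1$ gives (3.8).

Next, $\xi_k^2\ln(\gamma_k/\eta_k)\le\tau(\mathcal E_k-\mathcal E_{k+1})$. This is clear if $\eta_k=\gamma_k$. Otherwise $\|d_k\|=\xi_k/\eta_k$, and it follows from (3.7) and $\eta^{-2}-1\ge-2\ln\eta$. Finally,

$$-\ln\eta_k=\ln\frac{\omega_{k+1}}{\omega_k}-\ln\Big(1-\frac1{\omega_k}\Big)\ge\ln\frac{\omega_{k+1}}{\omega_k}+\frac1{\omega_k}.\qquad∎$$

**Theorem 6.** *Fix $L,R>0$ and $b\ge0$.*

1) *For each $\varepsilon\in(0,1)$ there is $d_0=d_0(b,\varepsilon)$ with the following property. Let $d\ge d_0$ and $T\ge0$, and consider a corrected gradient method on $\mathbb R^d$ with $\sum\mu_n\le T$ and $\sum\|e_n\|\le bR$. Then there is $(\phi,0)\in\mathcal P(L,R)$ on which, with probability at least $1-\varepsilon$,*
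$$\min_n\phi(z_n)-\min\phi\ge(1-\varepsilon)\frac{R^2\,\Psi(b)}{4(T+1/L)}.$$

2) *Let $\sigma L\le\delta$. There are parameters of Algorithm 1, depending only on $N,b,R$ and satisfying $\sum\xi_k\le bR$, such that, uniformly on $\mathcal P(L,R)$,*
$$F(y_N)-\min F\le\big(\Psi(b)+o(1)\big)\frac{R^2}{4\tau N}\qquad(N\to\infty).$$

Proof: 1) Scale so that $R=1$ and $T+1/L=1$. Take the extremal profile of Proposition 3 and choose $t'$ slightly larger than $t_1$. Approximating from below gives a step profile $v$ and a number $\kappa>0$ with

$$\int2tv^2\le1,\qquad\int_{1+\kappa}^{t'}v>b,\qquad E(t')\ge(1-\varepsilon)\Psi(b)/4.$$

These depend only on $b$ and $\varepsilon$. Apply Lemma 4 with $m=0$, and put $\tilde c_n=c_n+T-\sum_{i<n}\mu_i\ge c_n$. Then $\tilde c_0=1+\kappa$. As long as $\tilde c_n<t'$,

$$\int_{\tilde c_n}^{\tilde c_{n+1}}v\le v(c_n)(\tilde c_{n+1}-\tilde c_n)=\|e_n\|.$$

By induction, $c_n\le\tilde c_n<t'$ for all $n$. Hence $E(c_n)\ge E(t')$.

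2) Scale so that $R=1$ and $\tau N=1$. Take $n=N$, $n_0=\lceil N^{4/5}\rceil$ and $A=N^{1/4}$. Set

$$\gamma_k=1-1/A,\qquad\xi_k=\xi:=b/n_0\qquad(N-n_0\le k<N),$$

and set all other parameters to zero. Then $\omega_k\le A$. By (3.6) and (3.7), $\sum_k\|d_k\|^2\le A/n_0$. Note that $A^3/n_0\to0$ and $N/(n_0A)\to0$.

Let $x(t)$ be the flow of Lemma 2 starting at $y_{n_0}$. By (2.1), $v(t)\le1/t$ and $E(t)\le1/(2t)$. Put $t_k=\tau W_k$. Then $t_{k+1}-t_k\le A/N$ and $t_{N-n_0}\ge1-o(1)$.

*The iterates follow the flow.* For almost every $t\in(t_k,t_{k+1})$, the subgradient inequality gives

$$\frac d{dt}V_{k+1}(x(t))=2\langle-\dot x,\tilde y_{k+1}-x\rangle\le2\big(\mathcal E_{k+1}-E(t_{k+1})\big)+2Av(t)\|d_{k+1}\|.$$

Integrate, use $(\int_{t_k}^{t_{k+1}}v)^2\le\tau A(E(t_k)-E(t_{k+1}))$, and add (3.8) with $q=x(t_k)$. We obtain

$$V_{k+1}(x(t_{k+1}))\le V_k(x(t_k))+3\tau A\big(E(t_k)-E(t_{k+1})\big)+2A^2\big(\|d_k\|^2+\|d_{k+1}\|^2\big).$$

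Since $V_{n_0}(x(0))=0$, summation gives $V_k(x(t_k))\le6A^3/n_0$. Also, $V_k(q)\ge\|\tilde y_k-q\|^2-A^3/n_0$ and $\|\tilde y_k-y_k\|^2\le A^3/n_0$. Thus $\|y_k-x(t_k)\|=o(1)$ uniformly.

*The values follow the flow.* Let $t_k\ge\frac12$. Since $v(t_k)\le2$, the subgradient inequality gives $\mathcal E_k\ge E(t_k)-o(1)$.

For the reverse inequality, fix $\varepsilon\in(0,\frac18)$ and choose $j$ with $\varepsilon\le t_k-t_j\le2\varepsilon$. Sum (3.8) from $j$ to $k-1$ with $q=x(t_j)$. Since $\mathcal E_i$ is nonincreasing,

$$2(t_k-t_j)\big(\mathcal E_k-E(t_j)\big)\le o(1).$$

Moreover, $E(t_j)-E(t_k)\le32\varepsilon$. As $\varepsilon$ is arbitrary,

$$\mathcal E_k=E(t_k)+o(1)\quad\text{uniformly for }t_k\ge\tfrac12.\tag{3.10}$$

*The flow covers the budget.* Consider any sequence of problems with $N\to\infty$. Along a subsequence with $t_N\to\infty$, (3.10) gives $F(y_N)\to0$. We may therefore assume that $t_N$ is bounded. We claim that

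$$\int_{t_{N-n_0}}^{t_N}v\ge b-o(1).\tag{3.11}$$

Assume $b>0$, since otherwise there is nothing to prove. Split $\{N-n_0,\dots,N-1\}$ into blocks $\{j,\dots,j'-1\}$ with $t_{j'}-t_j\le\varepsilon$, using a number of blocks bounded in $N$. Summing (3.9) on a block and using (3.10) gives

$$\xi^2\sum_{k=j}^{j'-1}\frac1{\omega_k}\le\tau(\mathcal E_j-\mathcal E_{j'})+\xi^2\Big(\ln A+\frac{2n_0}A\Big)\le\tau\big(v(t_j)^2(t_{j'}-t_j)+o(1)\big).$$

Also, $\tau\sum_{k=j}^{j'-1}\omega_k\le t_{j'}-t_j+o(1)$. Cauchy–Schwarz yields

$$(j'-j)\xi\le v(t_j)(t_{j'}-t_j)+o(1).$$

Summing over the blocks and using the monotonicity of $v$, we get $b\le\int_{t_{N-n_0}}^{t_N}v+2\varepsilon+o(1)$. This proves (3.11).

Proposition 3 with $T=t_{N-n_0}$ now gives $F(y_N)\le E(t_N)+o(1)\le\Psi(b)/4+o(1)$. ∎

The optimal parameters in Theorem 6 spend the whole budget near the horizon. A prescribed safeguard sequence does not allow this, and the answer changes.

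**Theorem 7.** *Fix $L,R>0$ and let $\sigma L\le\delta$. Let $\bar\xi_k>0$ satisfy $k\sqrt{\ln k}\,\bar\xi_k\to\alpha\in[0,\infty)$. Define*

$$\mathcal M_N=\inf\ \sup_{\mathcal P(L,R)}\big(F(y_N)-\min F\big),$$

*where the infimum runs over the parameters $\lambda_k,\gamma_k,\xi_k$ of Algorithm 1 with $\xi_k\le\bar\xi_k$. Then*

$$\mathcal M_N=\frac{R^2-4\alpha^2+o(1)}{4\tau N}\quad\text{if }\alpha\le\frac R2,\qquad\mathcal M_N=N^{-\frac{8\alpha^2}{R^2+4\alpha^2}+o(1)}\quad\text{if }\alpha\ge\frac R2.$$

*Both lower estimates also hold for every corrected gradient method that obeys $\{\bar\xi_k\}$ for $N$ iterations. For these methods they hold with any prescribed probability less than one, in sufficiently large dimension depending on $N$.*

Proof: By scaling, let $R=1$.

*Lower bounds.* Fix $w\in[\frac12,1)$, $\alpha'>\alpha$ and $\vartheta\in(\alpha/\alpha',1)$. Put

$$k_0=\lceil N^{w^2}\rceil,\qquad m=Qk_0,\qquad\zeta=\frac{\alpha'}{w\sqrt{\ln N}},\qquad\bar v(t)=\frac\zeta{\max\{t,m^2\}}.$$

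Whenever $t_2=N^{2w+o(1)}$, direct integration gives

$$\int_0^{t_2}\Big(2t+\frac{8m^2}L\Big)\bar v^2=2\zeta^2\ln\frac{t_2}{m^2}+O(\zeta^2)=4\alpha'^2\,\frac{1-w}w+o(1).\tag{3.12}$$

We apply Lemma 4 with $\kappa=1$ and a step profile $v\ge\bar v$ on $[0,t_2)$ that vanishes afterwards. For $n\ge m$, as long as $c_n<t_2$,

$$\max\{c_{n+1},m^2\}\le\big(\max\{c_n,m^2\}+\mu_n\big)\exp(\|e_n\|/\zeta).$$

For large $N$ and $k_0\le i\le k$, we have $\sum_{l=i+1}^k\bar\xi_l\le2\vartheta\alpha'(\sqrt{\ln k}-\sqrt{\ln i})$. Put

$$\Pi_{i,k}=\exp\Big(2\vartheta w\sqrt{\ln N}\big(\sqrt{\ln k}-\sqrt{\ln i}\big)\Big).$$

By induction, provided the right side is less than $t_2$,

$$c_{Qk}\le m^2\Pi_{k_0,k}+\tau\sum_{i=k_0}^{k-1}\Pi_{i,k}.\tag{3.13}$$

*Case 1: $\alpha\ge\frac12$.* Choose $w\in(4\alpha^2/(1+4\alpha^2),1)$, and then $\alpha'$ so close to $\alpha$ that the limit in (3.12) is less than $1$. Take $t_2=N^{2w}\ln^2N$. A sufficiently close step majorant of $\bar v$ on $[0,t_2)$ satisfies (3.1).

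We have $m^2\Pi_{k_0,N}=O(N^{2w})$. Writing $i=N^{s^2}$ with $0\le s\le1\le2w$, we also have

$$i\,\Pi_{i,N}\le N^{s^2+2w(1-s)}\le N^{2w}.$$

Thus (3.13) gives $c_{QN}=O(N^{2w}\ln N)$, which is at most $t_2/2$ for large $N$. Every error is then at least $E(t_2/2)\ge\zeta^2/t_2=N^{-2w-o(1)}$. Let $w$ decrease to $4\alpha^2/(1+4\alpha^2)$.

*Case 2: $\alpha<\frac12$.* Take $w=\frac12$, $\alpha'<\frac12$, $T=\tau N$ and $t_2=2T$. Choose $r>0$ with $r^2<1-4\alpha'^2$. The constant profile $r/(2T)$ on $[0,2T)$ contributes $r^2+o(1)$ to the integral in (3.1). By (3.12), a sufficiently close step majorant of $\max\{\bar v,r/(2T)\}$ on this interval satisfies (3.1).

Put $k=\lceil N/\ln N\rceil$ and fix $\vartheta'\in(\vartheta,1)$. For large $N$,

$$\Pi_{i,k}\le(k/i)^{\vartheta'},\qquad m^2\Pi_{k_0,k}=O(N^{(1+\vartheta)/2}).$$

Hence $c_{Qk}=o(T)$ by (3.13). The remaining corrections have total length at most $\sum_{l=k+1}^N\bar\xi_l=o(1)$, and $1/v\le2T/r$ on $[0,2T)$. Therefore $c_{QN}\le(1+o(1))T$, and every error is at least $(1-o(1))r^2/(4T)$. Let $\alpha'\to\alpha$ and $r^2\to1-4\alpha^2$.

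*Upper bounds.* For $\alpha=0$, use Theorem 6 with $b=0$. For $\alpha>0$, it suffices to work with $\xi_k=\alpha/(k\sqrt{\ln k})$ at large $k$, since we may use any smaller constant and then let it increase to $\alpha$.

Fix $1<p<2\beta<2$ and a large integer $n$. Put $n_0=\lceil\ln n\rceil$ and $\gamma_k=1-k^{-\beta}$ for $n_0<k<n$. We claim that every problem in $\mathcal P(L,1)$ satisfies

$$F(y_n)\le\frac1{\tau n^p}\qquad\text{or}\qquad\|y_n-x^\star\|^2\le1-8\alpha^2\Big(\frac1p-\frac1{2\beta}\Big)+o(1),\tag{3.14}$$

with $o(1)$ uniform as $n\to\infty$.

Backward induction gives $\omega_k\le2k^\beta$, because $2((k+1)^\beta-k^\beta)\le1$ for large $k$. Let $D=\sum_{k=n_0+1}^n\omega_k\|d_k\|^2$. Summing (3.8) with $q=x^\star$ gives

$$\|y_n-x^\star\|^2+2\tau\sum_{k=n_0+1}^n\omega_k\mathcal E_k\le1+3D.\tag{3.15}$$

By (3.7) and the safeguard, $\|d_k\|^2\le\xi_k^2+2\tau(\mathcal E_k-\mathcal E_{k+1})$. Summation by parts, (3.6) and (3.15) yield

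$$D\le2\sum_{k>n_0}k^\beta\xi_k^2+4\tau n_0^{\beta-1}\Big(n_0\mathcal E_{n_0}+\sum_{k=n_0+1}^n\mathcal E_k\Big)\le o(1)+2n_0^{\beta-1}(2+3D).$$

Thus $D=o(1)$. If $W_n\ge n^p$, the first alternative of (3.14) follows from (3.15) and the monotonicity of $\mathcal E_k$.

Suppose $W_n<n^p$. Let $j$ be the last index in $(n_0,n]$ with $W_j\ge j^{2\beta}$, or $j=n_0+1$ if there is none. Write $j=n^{s^2}$ with $s\ge0$. Then

$$0\le\ln(W_n/W_j)\le\big(p-2\beta s^2+o(1)\big)\ln n.\tag{3.16}$$

In particular, $1-s$ is bounded away from zero.

Multiply (3.9) by $W_k$ and sum over $j<k<n$. On this range $W_k<k^{2\beta}$, so

$$\sum W_k\xi_k^2|\ln\gamma_k|\le2\sum_{k>n_0}k^\beta\xi_k^2=o(1).$$

Since $W_k\xi_k^2-W_{k-1}\xi_{k-1}^2\le\omega_k\xi_k^2$, summation by parts gives

$$\sum W_k\xi_k^2\ln\frac{\omega_k}{\omega_{k+1}}\le(j+1)^{2\beta}\xi_{j+1}^2\ln(2j+2)+2\sum_{k>n_0}k^\beta\xi_k^2\ln(2k)=o(1).$$

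Using summation by parts once more, then Cauchy–Schwarz and $\omega_k/W_k\le\ln(W_k/W_{k-1})$, we obtain

$$\begin{aligned}2\tau\sum_{k=n_0+1}^n\omega_k\mathcal E_k&\ge2\tau\sum_{j<k<n}W_k(\mathcal E_k-\mathcal E_{k+1})\\&\ge2\sum_{j<k<n}\frac{W_k\xi_k^2}{\omega_k}-o(1)\ge\frac{2\big(\sum_{j<k<n}\xi_k\big)^2}{\ln(W_n/W_j)}-o(1).\end{aligned}$$

The last numerator is $8\alpha^2((1-s)^2+o(1))\ln n$. Expanding $(p-2\beta s)^2\ge0$ gives

$$p-2\beta s^2\le\frac{2\beta p}{2\beta-p}(1-s)^2.$$

Together with (3.15) and (3.16), this proves the second alternative of (3.14).

If $\alpha>\frac12$, take $n=N$ and any $p\in(1,8\alpha^2/(1+4\alpha^2))$. For $\beta$ close to $1$ and large $N$, the second alternative has a negative right side. The first must therefore hold.

If $\alpha\le\frac12$, take $n=\lceil N/\ln N\rceil$ and continue without inertia up to $N$. In the first alternative, $F(y_N)\le F(y_n)=o(1/N)$. In the second, the case $b=0$ of Theorem 6, translated to start at $y_n$, gives

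$$F(y_N)\le(1+o(1))\frac{\|y_n-x^\star\|^2}{4\tau N}.$$

Letting $p$ and $\beta$ tend to $1$ completes the proof. ∎

## 4. Applications

### 4.1. The safeguard $10^{50}/k^2$

The sequence used in [1] has $\alpha=0$, as does every sequence $C/k^r$ with $r>1$. For any admissible linesearch parameters, take $L=\delta/\sigma$. By Theorem 7, whatever $\lambda_k$ and $\gamma_k$ are, Algorithm 1 with such a safeguard has worst-case inner error at least

$$(1-o(1))\frac{R^2}{8\sigma N}.$$

This is the asymptotic worst-case error of $2N$ plain forward-backward steps of size $\sigma$. Such a safeguard therefore permits no improvement of either the exponent or the leading constant.

The statement is asymptotic. It does not conflict with the experiments of [1], which stop long before a cap of $10^{50}/k^2$ becomes active.

### 4.2. The distance required for acceleration

By Theorem 6, a total inertial displacement $bR$ improves the asymptotic worst-case error by the factor $1/\Psi(b)$ when it is spent optimally. Table 1 lists some values.

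**Table 1.** Optimal improvement factors, computed from (2.2) and rounded.

| $b$ | 0 | 0.25 | 0.5 | 1 | 1.5 | 2 |
|---|---|---|---|---|---|---|
| $1/\Psi(b)$ | 1 | 1.78 | 4 | 42.2 | 975 | $5.3\times10^4$ |

The lower bound also applies when $b$ grows with $N$. Suppose corrected gradient methods with $\sum\mu_n=O(N)$ guarantee error $O(N^{-1-s})$ in every dimension, where $s>0$. Then $\Psi(b)=O(N^{-s})$, so their correction budget is at least

$$(1-o(1))\,R\sqrt{\tfrac s2\ln N}.$$

Finally, every first-order method started at the origin fits our model with $p_n=z_n$, $\mu_n=0$ and $e_n=z_{n+1}-z_n$. Take $T=0$ in Theorem 6. Any method that guarantees error $\varepsilon LR^2$ in every dimension must then allow its query points, including its output, to travel at least

$$(1-o(1))R\sqrt{\tfrac12\ln(1/\varepsilon)}\qquad(\varepsilon\to0),$$

however many queries it makes. In contrast to the path length bounds of [15], this applies to all first-order methods.

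## 5. Conclusions

We determined the asymptotic worst-case value of safeguarded inertia for the inner objective. Under a total budget, it is given by the function $\Psi$. Under a prescribed safeguard, the critical scale is $1/(k\sqrt{\ln k})$ and the critical constant is $R/2$. In both settings, the clipping rule of [1] attains lower bounds that also hold for randomized corrections in arbitrary directions.

The upper bounds assume a Lipschitz gradient and an accepted first trial. They use horizon-dependent parameters with negligible viscosity up to that horizon, and they give no rate for the outer objective. Matching upper bounds for a linesearch that backtracks remain open.

## Appendix A

The linesearch used in [1], introduced in [5], has parameters $\sigma>0$, $\theta\in(0,1)$, $\rho\in(0,\frac12]$ and $\delta\in(0,\rho/4)$. At a point $u$, it returns the first $\mu\in\{\sigma,\sigma\theta,\sigma\theta^2,\dots\}$ for which $u'=G_\mu u$ and $u''=G_\mu u'$ satisfy

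$$\mu\Big((1-\rho)\|\nabla\phi(u'')-\nabla\phi(u')\|+\rho\|\nabla\phi(u')-\nabla\phi(u)\|\Big)\le\delta\big(\|u''-u'\|+\|u'-u\|\big).$$

If $\nabla\phi$ is $L$-Lipschitz and $\sigma L\le\delta$, this holds for $\mu=\sigma$.
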